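# Nearly Tight Lower Bounds on ATSP Neighborhood Size for Linear Search Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin and Yeo (Discrete Appl. Math. 129 (2003) 533–538) proved that a neighborhood for the Asymmetric Traveling Salesman Problem (ATSP) on $n$ vertices that can be searched in time $dn$, where $d\ge e$, has at most $d^n$ tours. We show that this exponent cannot be lowered. For every $\varepsilon>0$ and every $d$ with $d_0(\varepsilon)\le d\le\sqrt{\log n}$, we give a neighborhood with at least $d^{(1-\varepsilon)n}$ tours that can be searched deterministically in time $dn$. Costs are arbitrary reals, and arithmetic operations take unit time. The proof rests on a general result in the same model: any $K$ linear functions can be minimized over a given set $F\subseteq\{0,1\}^m$ in total time $O(Km^{1+\varepsilon}+2^{m^{1+\varepsilon}})$.

*Keywords:* ATSP, exponential neighborhoods, lower bounds, rectangular matrix multiplication.

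## 1 Introduction, Terminology and Notation

An instance of the *Asymmetric Traveling Salesman Problem* (ATSP) is a complete digraph on $n$ vertices with a real cost on each arc. The aim is to find a cheapest *tour*, that is, a directed Hamilton cycle. We use neighborhoods in the sense of Deineko and Woeginger [3]. A set $\Pi$ of permutations of $\{1,\dots,n\}$, chosen independently of the costs, assigns to a tour $x_1\ldots x_nx_1$ the tours $x_{\pi(1)}\ldots x_{\pi(n)}x_{\pi(1)}$, $\pi\in\Pi$. The *size* of the neighborhood is the number of these tours. To *search* it is to find a cheapest one.

How long does it take to search $r^n$ tours, where $r$ is a large constant? Gutin and Yeo [8], correcting and improving a bound from [3], proved that a neighborhood $N$ searchable in time $t\ge en$ satisfies

$$|N|\le (t/n)^n. \tag{1}$$

Thus time $rn$ is necessary. Their proof charges only for reading arc costs and nothing for optimizing, so one might expect (1) to be far from the truth.

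The known constructions leave room for this. The dynamic programming neighborhoods of Balas and Simonetti [1] take time exponential in $r$. Gutin [7] obtained time $O(r^5n)$ using assignment neighborhoods on short blocks of the tour. Faster assignment algorithms cannot bring this approach below $\Omega(r^2n)$, since it has that many arcs to read. We know of no earlier construction that takes time $r^{2-\Omega(1)}n$.

In Section 4 we prove that time $r^{1+o(1)}n$ suffices, where the $o(1)$ term tends to zero as $r$ grows and $n$ is large in terms of $r$. More generally, the exponent in (1) is best possible whenever $t/n\to\infty$ and $t/n\le\sqrt{\log n}$. Our neighborhood is simple: it permits every ordering of the vertices inside each block of $b$ consecutive positions. The point is that all the blocks together can be solved in $b^{2+o(1)}$ operations per block, which is little more than the time needed to read them. The constants are far too large for practical use, and we make no claim about larger values of $t/n$.

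The closest earlier work concerns linear decision trees. Meyer auf der Heide [14] and Kolinek [12] found trees of polynomial depth for the knapsack problem and the TSP, respectively. The results of Kane, Lovett and Moran [11] and Cohen-Addad et al. [2] solve one block with $b^{3+o(1)}$ comparisons of paths. Precomputing such a tree, in the manner of Fredman [6] or Pettie and Ramachandran [15], gives time $r^{3+o(1)}n$. Small depth alone does not give our result, because one linear test may need as many operations as there are variables. We therefore construct a tree in which the arithmetic comes in matrix-vector products of small total dimension. These products are then performed for many blocks at once by rectangular matrix multiplication. Section 2 contains the geometric preparations and Section 3 constructs the tree.

Several other ideas are borrowed. Counting faces of 0/1 polytopes by volume is due to Bárány (see [4]). Measuring progress by the number of surviving candidates is the method of Fredman [5]. The lattice determinant in Lemma 2.2 is used much as by Jiang [10]. Lemma 2.3 is a crude subspace embedding of the kind used by Sarlós [16]. The recursion in Section 3 resembles the fast gcd algorithm of Knuth and Schönhage [17]. For Boolean circuits, savings from solving independent instances together go back to Uhlig [18].

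Time is measured on a real RAM with unit cost for memory access, the four arithmetic operations and comparisons. Reading an arc cost takes a unit of time, so (1) applies. Numbers derived from the costs will only be added, multiplied by rational constants and compared. Logarithms are to base 2, and $|v|$ is the Euclidean norm of a vector $v$.

In Sections 2 and 3 we fix $F\subseteq\{0,1\}^m$ with $|F|\ge2$. By adding zero coordinates, we may assume that $m$ is sufficiently large. A *minimizer* of $c\in\mathbb R^m$ is a point $x\in F$ minimizing $c\cdot x$. We call $c$ *generic* if it has only one minimizer, which we denote by $x_c$. For nonempty $C\subseteq F$, put

$$w_C(c)=\max_{x,y\in C}c\cdot(x-y).$$

## 2 Approximation of Cost Vectors

Let $X\subseteq\{-1,0,1\}^m$ have affine dimension $k$. Some projection onto $k$ coordinates is injective on its affine hull. After this projection, each $k$-simplex with vertices in $X$ has volume at least $1/k!$. Hence a triangulation of $\operatorname{conv}X$ with vertices in $X$ has at most $2^mm!$ maximal simplices. By inserting the points one at a time, we can find such a triangulation, and with it all facets, in time $2^{O(m\log m)}$.

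The first lemma gives a small set of vectors that approximate every generic cost vector on all scales at once.

**Lemma 2.1** *For rational $0<\eta<1$, one can construct in time $2^{O(m\log(m/\eta))}$ a set $H$ of generic rational vectors, with $\log|H|=O(m\log(m/\eta))$, that has the following property. For every generic $c$ there is an $h\in H$ such that $x_h=x_c$ and, whenever $x_c\in C\subseteq F$ and $|C|\ge2$, some $\alpha>0$ satisfies*

$$w_C(\alpha c-h)\le\eta\,w_C(h).$$

**Proof:** We first count chains of faces of $P=\operatorname{conv}F$. Take a triangulation as above. The simplices contained in a face triangulate that face. Thus, for a maximal chain $A_0\subset A_1\subset\cdots\subset P$ of nonempty faces, we can successively choose nested simplices, one of dimension $j$ in each $A_j$. These simplices determine the chain. So there are at most $2^mm!(m+1)!$ maximal chains and $2^{O(m\log m)}$ chains in all. They can be listed from the triangulation.

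For a vector $v$, put $s_v(x)=v\cdot x-\min_{y\in F}v\cdot y$. A nonempty proper face $A$ is an intersection of at most $m$ facets. By Cramer's rule, each facet has an integer inner normal with entries of absolute value at most $m!$. Let $a_A$ be the sum of these normals. On $F$, the function $s_{a_A}$ takes integer values between $0$ and $R=m^2m!$, and it vanishes exactly on $A\cap F$.

Let $c$ be generic. Starting with $s_c$, let $A$ be the face on which the current function vanishes, and subtract the largest multiple of $s_{a_A}$ that keeps the function nonnegative. This enlarges the face. Repeating until the function is zero, we obtain

$$s_c=\sum_{j=1}^k\lambda_js_{a_j},\qquad k\le m,$$

where the $a_j$ belong to a chain of faces that includes the vertex $x_c$. Renumber the terms so that $\lambda_1\ge\cdots\ge\lambda_k>0$.

Put $\delta=\eta/(8m)$ and $\rho=\eta/(8mR)$. Set $\lambda'_1=1$, and let $\lambda'_{j+1}/\lambda'_j$ be the largest integer power of $1-\delta$ not exceeding $\max\{\rho,\lambda_{j+1}/\lambda_j\}$. Put $h=\sum_j\lambda'_ja_j$. Then $s_h=\sum_j\lambda'_js_{a_j}$, so $h$ is generic and $x_h=x_c$.

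Each ratio has $(m/\eta)^{O(1)}$ possible values. Let $H$ consist of the vectors arising from all chains of proper faces that include a vertex, all their orderings and all possible ratios. This set satisfies the bounds on size and time.

Now consider $C$. Let $j$ be the first index for which $s_{a_j}$ is not identically zero on $C$, and put $\alpha=\lambda'_j/\lambda_j$. Since $x_h\in C$, we have $w_C(h)=\max_Cs_h\ge\lambda'_j$. Let $l\ge j$ be the first index with $\lambda_{l+1}/\lambda_l<\rho$, or let $l=k$ if there is none. For $j\le i\le l$,

$$\lambda'_i\le\alpha\lambda_i\le(1-\delta)^{-m}\lambda'_i\le(1+\eta/4)\lambda'_i.$$

For $i>l$, both $\lambda'_i$ and $\alpha\lambda_i$ are at most $\rho\lambda'_j$. Therefore, on $C$,

$$|\alpha s_c-s_h|\le(\eta/4)s_h+mR\rho\lambda'_j\le(3\eta/8)\,w_C(h),$$

and the result follows. □

We call $h$ a *prototype* of $c$.

Next we replace $w_C$ by a function that changes little as $C$ shrinks. By a *seminorm* we always mean the square root of a positive semidefinite rational quadratic form on $\mathbb R^m$. Its *rank* is the rank of the form. A *chart* of a seminorm $q$ is a rational matrix $M$ with $\operatorname{rank}q$ rows such that

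$$q(v)\le|Mv|\le2q(v)\quad\text{for all }v.$$

To obtain one, diagonalize the form over the rationals and approximate the square roots of its coefficients.

A *list* $U$ is a sequence of rational vectors $u_j$, each marked as *free* or *paid*. For a seminorm $p$, define the seminorm $p_U$ by

$$p_U(v)^2=\min_{\alpha}\Big\{p\Big(v-\sum_j\alpha_ju_j\Big)^2+\sum_{u_j\text{ paid}}\alpha_j^2\Big\}.$$

For the Euclidean norm we write $|v|_U$. The following properties are immediate.

**(P1)** We have $p_U\le p$ and $(p_U)_W=p_{UW}$, where $UW$ is the concatenation. If $q\le p$, then $q_U\le p_U$. If $\lambda\ge1$ and $p\le\lambda q$ on a subspace containing $U$, then $p_U\le\lambda q_U$ on that subspace.

Suppose that nonempty sets $F\supseteq C_0\supseteq C_1\supseteq\cdots$ arrive one at a time. Starting with an empty list $U$, we *update* it for each new set $C$ as follows. Put $L=\operatorname{span}(C-C)$, and append free vectors until the free vectors of $U$ form a basis of $L^\perp$. Then, while some $u$ satisfies $w_C(u)\le1<|u|_U$, append such a vector as a paid vector.

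By convexity, it is enough to look for $u$ among the vertices of $\{u\in L:w_C(u)\le1\}$. These are rational and correspond to the facets of $\operatorname{conv}(C-C)$, so they can be listed in time $2^{O(m\log m)}$.

**Lemma 2.2** *The list never has more than $O(m\log m)$ members. After the update for $C$,*

$$|v|_U\le w_C(v)\le m|v|_U\quad\text{for all }v. \tag{2}$$

**Proof:** There are at most $m$ free vectors. Put

$$Q(x)=|x|^2+\sum_{u_j\text{ paid}}(u_j\cdot x)^2.$$

Solving the least squares problem that defines $|v|_U$ gives

$$|v|_U=\max\{v\cdot x:\ x\in L,\ Q(x)\le1\}. \tag{3}$$

Let $\Delta$ be the Gram determinant of the lattice $L\cap\mathbb Z^m$ with respect to $Q$, taken to be $1$ if $L=\{0\}$. Before the first update we take $C=\{0,1\}^m$, so that $\Delta=1$. By (3) and the matrix determinant lemma, appending a paid vector $u$ multiplies $\Delta$ by $1+|u|_U^2>2$.

Consider the process up to a moment at which $s$ paid vectors have been appended. Throughout this period, every vector in the current set $C-C$ has $Q$-value at most $m+s$.

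Suppose that $L$ is replaced by a subspace $L'$ of codimension $j$ in $L$. Then $\Delta$ is divided by the Gram determinant of the $Q$-orthogonal projection of $L\cap\mathbb Z^m$ along $L'$. This projected lattice contains $j$ independent projections of vectors from the old set $C-C$. By Hadamard's inequality, its Gram determinant is at most $(m+s)^j$. For the same reason, $\Delta\le(m+s)^{\dim L}$ at the end of the period. Hence $2^s\le(m+s)^m$, which gives $s=O(m\log m)$.

In particular, every update stops, and its stopping rule gives the first inequality in (2). By (3), $w_C(v)\le\sqrt{m+s}\,|v|_U\le m|v|_U$. □

**Lemma 2.3** *Let $q$ be a seminorm, let $k\ge1$, and let $V_1,\dots,V_N$ be rational subspaces of dimension at most $k$. There is a seminorm $q'\le q$ of rank $O(\log N+k\log m)$ such that $q\le m^2q'$ on every $V_j$. It can be found in time polynomial in $2^m$, $N$, $m^k$ and the size of the data.*

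**Proof:** Let $M$ be a chart of $q$. In each $MV_j$ choose an orthogonal rational basis with lengths in $[1,2]$. Form all nonzero integer combinations of this basis with coefficients of absolute value at most $m^3$. Let $X$ be the set of vectors obtained over all $j$, so that $|X|\le N(2m^3+1)^k$. If $X$ is empty, take $q'=0$.

For each $x\in X$, at least half of all $\pm1$ vectors $\sigma$ satisfy $|\sigma\cdot x|\ge|x|/\sqrt m$. To see this, flip the sign at a coordinate of $x$ of largest absolute value. We can therefore greedily choose at most $1+\log|X|$ sign vectors so that every $x\in X$ satisfies this inequality for one of them. If more than $m$ are chosen, take $q'=q$. Otherwise, let them be the rows of $S$ and put $q'(v)=|SMv|/(2m)$. Then $q'\le q$.

Let $v\in V_j$ and $z=Mv\ne0$. Scale $v$ so that the largest absolute coefficient of $z$ in the chosen basis is $m^3$. Rounding gives an $x\in X$ with $|x|\ge m^3$ and $|z-x|\le\sqrt m$. Some row $\sigma$ of $S$ then satisfies

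$$|\sigma\cdot z|\ge|x|/\sqrt m-m\ge|z|/(2\sqrt m).$$

Thus $q'(v)\ge q(v)/(4m^{3/2})\ge q(v)/m^2$. □

We measure the distance between directions by $D_p(a,b)=p(\bar a-\bar b)$. Here $\bar a=a/p(a)$ if $p(a)>0$, and $\bar a=0$ otherwise. The function $D_p$ satisfies the triangle inequality, and it has two further properties.

**(P2)** If $p(b)>0$ and $\alpha>0$, then $D_p(a,b)\le2p(\alpha a-b)/p(b)$.

**(P3)** If $p(a),p(b)>0$, if $q\le\lambda p$ on the span of $a$ and $b$, and if $p(b)\le\lambda'q(b)$, then $D_q(a,b)\le2\lambda\lambda'D_p(a,b)$.

For (P2), note that both $\bar a$ and $\bar b$ are within $p(\alpha a-b)/p(b)$ of $\alpha a/p(b)$. For (P3), apply (P2) to $q$ with $\alpha=p(b)/p(a)$.

## 3 Short Linear Schemes

A *linear scheme* is a rooted tree acting on a memory that initially contains $c$. It has two kinds of internal nodes.

- A *matrix node of size $k$* multiplies a rational $k\times k$ matrix, attached to the node, by a vector of $k$ stored numbers. It stores the results and has one child. Rectangular matrices are padded with zeros.
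- A *test node*, of size $1$, branches on the sign of a stored number.

The *length* of a scheme is the largest sum of sizes on a path from the root. Anything determined by $F$ and the outcomes of earlier tests can be built into the tree, and so adds nothing to the length. We seek a scheme of almost linear length whose leaves name minimizers.

We say that $c$ is *held in* a seminorm $q$ if $Mc$ is stored for a chart $M$ of $q$. If $q'\le q$, every chart of $q'$ is a matrix multiple of $M$. So one matrix node of size $\operatorname{rank}q$ lets us hold $c$ in $q'$ too. Summing the absolute values of the entries of $Mc$ gives a number between $q(c)$ and $2\sqrt m\,q(c)$, which we call the *estimate* of $q(c)$.

**Lemma 3.1** *Let $c$ be held in a seminorm $q$ of rank $s$. Let $u_1,\dots,u_k$ be a list and let $g_1,\dots,g_k$ be rational vectors, where $k\le m^2$. Let $U_l$ consist of $u_1,\dots,u_{l-1}$ and the free vector $g_l$. A scheme of length $O(s+k\log 2k)$ computes numbers $f_1,\dots,f_k$ with $q_{U_l}(c)\le f_l\le m\,q_{U_l}(c)$.*

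**Proof:** If $k=1$, take the estimate of $q_{U_1}(c)$. Otherwise, let $V$ be the span of all the $u_l$ and $g_l$. Orthogonal decomposition gives $q^2=q_1^2+q_2^2$, where $q_2(v)=\min_{x\in V}q(v-x)$ and $q_1$ has rank at most $2k$. Since $q_2$ is invariant under translation by $V$,

$$q_{U_l}^2=(q_1)_{U_l}^2+q_2^2.$$

Treat the first $k'=\lfloor k/2\rfloor$ indices recursively using $q_1$, and the others using $(q_1)_{u_1\ldots u_{k'}}$. Add the estimate of $q_2(c)$ to every result.

Apart from the recursive calls, in which the ranks are at most $2k$, this takes length $O(s+k)$. The bound on length follows. By induction, the results are upper estimates that exceed the true values by a factor of at most $2\sqrt m(1+\lceil\log k\rceil)\le m$. □

Our scheme will maintain a shrinking set of possible prototypes. A step that makes much progress can afford to use many numbers. A step that makes little progress must use a seminorm of small rank, and may therefore be wrong. Such errors will be caught at a higher level of a recursion.

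We use the parameters

$$I=\lceil2\log m\rceil,\qquad\kappa=m^{2I},\qquad\tau_i=\kappa^{4(i+1)},\qquad\theta_i=(4\tau_I)^{-i-2},\qquad\eta=\frac{\theta_I}{2m},$$

where $-1\le i\le I$. Then $\log(1/\eta)=O(\log^4m)$. Take $H$ from Lemma 2.1. Choose $J$ so that $2^J=\Theta(m\log^4m)$ exceeds the sum of $\log|H|$ and the bound on list length in Lemma 2.2. As $m$ is large, $m\le2^J\le m^2$ and $J\le I$.

A *state* $\nu$ consists of a nonempty set $G\subseteq H$ and a list $U$. Put $C=\{x_h:h\in G\}$, $p_\nu=|\cdot|_U$ and $D_\nu=D_{p_\nu}$. The *potential* of the state is

$$\Phi(\nu)=|U|+\log(|H|/|G|).$$

The initial state $\nu_0$ has $G=H$, and its list comes from one update. A state is *terminal* if $|C|=1$. At a nonterminal state, the *move of order $i$ with center $g$*, where $0\le i\le J$ and $g\in G$, replaces $G$ by

$$G'=\{h\in G:D_\nu(h,g)\le\theta_{i-1}/2\}$$

and updates the list for the corresponding set $C'$. We consider only states reached from $\nu_0$ by moves. They satisfy (2) and have potential less than $2^J$. At a nonterminal state, $p_\nu$ is positive on $G$, because the members of $G$ are generic.

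Call $h\in G$ *$i$-heavy* if at least $2^{-2^i}|G|$ members of $G$ are within $D_\nu$-distance $\theta_i$ of it. Fix a maximal set $Z_i(\nu)$ of $i$-heavy vectors with pairwise distances greater than $2\theta_i$. Their balls of radius $\theta_i$ are disjoint, so $|Z_i(\nu)|\le2^{2^i}$. A move of order $i$ is *legal* if its center is in $Z_i(\nu)$ and it raises the potential by at least $2^{i-1}$. A *legal path* is a possibly empty sequence of consecutive legal moves. None of these notions depends on $c$.

For the analysis, fix a generic $c$ and a prototype $h^*$ of it. A state is *good* if $h^*\in G$. At a good nonterminal state we have $p_\nu(c)>0$. Moreover, Lemma 2.1, (2) and (P2) give

$$D_\nu(c,h^*)\le2m\eta=\theta_I. \tag{4}$$

The *difficulty* of such a state is the least $i\ge0$ for which $h^*$ is $i$-heavy. It is at most $J$, since $|G|\le2^{2^J}$. A move of order $j$ with center $g$ at a good state $\nu$ is *$i$-accurate* if $D_\nu(c,g)\le\tau_i\theta_j$.

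**Lemma 3.2**

*(a) Every move lengthens the list, and hence raises the potential by at least $1$.*

*(b) For a positive integer $k$, at most $2^{4k}$ legal paths from a given state raise the potential by less than $k$.*

*(c) A $J$-accurate move leads to a good state.*

*(d) At a good state $\nu$ of difficulty $i$, there is a legal move of order $i$ whose center $g^*$ satisfies $D_\nu(c,g^*)\le3\theta_i$.*

**Proof:** (a) Normalize vectors with respect to $p_\nu$. For $h\in G'$, the optimality of $x_g$ and $x_h$, together with (2), gives

$$0\le\bar g\cdot(x_h-x_g)\le(\bar g-\bar h)\cdot(x_h-x_g)\le m\theta_{i-1}/2<1.$$

Thus $w_{C'}(\bar g)<p_\nu(\bar g)$, and the old list does not satisfy (2) for $C'$.

(b) Encode a legal move of order $i$ by writing $i$ in unary, using $i+1$ bits, followed by $2^i$ bits for its center. This is a prefix code. It uses at most $2^{i+1}$ bits, which is at most four times the increase in potential.

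(c) For such a move of order $j$, (4) gives $D_\nu(h^*,g)\le(\tau_J+1)\theta_j\le\theta_{j-1}/2$.

(d) By maximality, some $g^*\in Z_i(\nu)$ is within $2\theta_i$ of $h^*$, and hence within $3\theta_i$ of $c$. If $i=0$, the move is legal by (a). If $i\ge1$, all of $G'$ is within $\theta_{i-1}$ of $h^*$. As $h^*$ is not $(i-1)$-heavy, $|G'|<2^{-2^{i-1}}|G|$, so the move is again legal. □

For an integer $B$, call a state *open for $B$* if it is nonterminal and has potential less than $B$. A *task* is a triple $(i,\nu,B)$ in which $0\le i\le J$, the state $\nu$ is open for $B$, and $\Phi(\nu)\ge B-2^i$. The *states of the task* are the states open for $B$ that are reached from $\nu$ by legal paths. For such a state $\mu$, let $W(\mu)$ be the list appended on the way. Then $p_\mu=(p_\nu)_{W(\mu)}$ and $|W(\mu)|<2^i$.

A *subspace of the task* is the span of $W(\mu)$ and at most two centers of legal moves of order at most $i$ at $\mu$, where $\mu$ is a state of the task. By Lemma 3.2(b), there are $2^{O(2^i)}$ such subspaces, each of dimension $O(2^i)$. A *sketch* for the task is a seminorm $q\le p_\nu$ of rank $O(2^i\log m)$ such that

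$$p_\nu\le m^{2(J-i)}q\quad\text{on every subspace of the task.}$$

The constant in the rank bound is absolute and large enough for the application of Lemma 2.3 below. We write $q_\mu=q_{W(\mu)}$ and $D'_\mu=D_{q_\mu}$.

**Lemma 3.3** *Let $q$ be a sketch for $(i,\nu,B)$, and let $\mu$ be a state of this task.*

*(a) Every task $(i-1,\mu,B')$ with $B'\le B$ has a sketch $q'\le q$.*

*(b) Let $\mu$ be good, and let $g$ be the center of a legal move of order at most $i$ at $\mu$. Then*

$$D'_\mu(c,g)\le2\kappa D_\mu(c,g). \tag{5}$$

*If, in addition, $\mu$ has difficulty $i$, then*

$$D_\mu(c,g)\le2\kappa D'_\mu(c,g)+15\kappa^2\theta_i. \tag{6}$$

**Proof:** By (P1), $q_\mu\le p_\mu$ everywhere. Also $p_\mu\le m^{2(J-i)}q_\mu\le\kappa q_\mu$ on every subspace of the task that contains $W(\mu)$.

(a) Every subspace of the new task lies in a subspace of the old task that contains $W(\mu)$. Apply Lemma 2.3 to $q_\mu$ and the subspaces of the new task.

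(b) Inequality (5) follows from (P3). For (6), take $g^*$ from Lemma 3.2(d). On the span of $g$ and $g^*$ we have $q_\mu\le p_\mu\le\kappa q_\mu$. Using (P3), and then (5) for $g^*$, we get

$$D_\mu(c,g)\le3\theta_i+2\kappa D'_\mu(g^*,g)\le3\theta_i+2\kappa\big(6\kappa\theta_i+D'_\mu(c,g)\big).\qquad\square$$

**Lemma 3.4** *Let $c$ be held in a sketch $q$ for $(i,\nu,B)$. Each of the following operations has a scheme of length $O(2^i\log^5m)$.*

*(a) Selection. Given a state $\mu$ of the task, it selects a legal move of order $i$ at $\mu$ or fails. If $\mu$ is good and has difficulty $i$, it selects an $i$-accurate move.*

*(b) Checking, for $i\ge1$. Given a legal path whose moves have order less than $i$ and start at states of the task, it accepts or rejects each move. Every $(i-1)$-accurate move is accepted. Every accepted move at a good state of difficulty $i$ is $i$-accurate.*

**Proof:** (a) Compute $y=Mc$ for a chart $M$ of $q_\mu$, and fail if $y=0$. Otherwise find $a=\max_j|y_j|$. By bisection, with $O(\log(m/\theta_i))$ tests per coordinate, determine a rational vector $\tilde y$ such that

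$$\max_j|\tilde y_j|=1,\qquad|y/a-\tilde y|\le\theta_i/4.$$

Each test compares some $y_j$ with a rational multiple of $a$, so the length is as claimed.

The outcomes determine a rational vector $\tilde c$ with $M\tilde c=\tilde y$. By (P2), $D'_\mu(c,\tilde c)\le\theta_i$. Select a legal move of order $i$ whose center $g$ satisfies $D'_\mu(\tilde c,g)\le7\kappa\theta_i$, and fail if there is none.

If $\mu$ is good and has difficulty $i$, such a move exists by Lemma 3.2(d) and (5). The selected center satisfies $D'_\mu(c,g)\le8\kappa\theta_i$. Hence (6) gives $D_\mu(c,g)\le31\kappa^2\theta_i\le\tau_i\theta_i$.

(b) Consider a move of the path with order $j$, center $g$ and starting state $\mu$. Since $q_\mu(g)\ge p_\mu(g)/\kappa>0$, some positive rational multiple $g'$ of $g$ satisfies $1\le q_\mu(g')\le2$. Let $z$ be the inner product of $c$ and $g'$ associated with $q_\mu$. As a linear form in $c$, it vanishes on the kernel of $q$. There are at most $2^i$ moves, so one matrix node of size $O(2^i\log m)$ computes all their numbers $z$.

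By Lemma 3.2(a), the lists $W(\mu)$ of the moves are distinct prefixes of one list of length less than $2^i$. Apply Lemma 3.1 with $k=2^i$, padding with zero vectors. For every move it gives a number $f$ with

$$f_0\le f\le mf_0,\qquad\text{where }f_0=\min_\alpha q_\mu(c-\alpha g).$$

Accept the move if and only if $f<\xi z$, where $\xi=\kappa^2\tau_{i-1}\theta_j$.

If $z>0$, the $q_\mu$-angle $\varphi$ between $c$ and $g$ is acute, and

$$f_0/z\le\tan\varphi\le2f_0/z,\qquad D'_\mu(c,g)=2\sin(\varphi/2).$$

Suppose that the move is $(i-1)$-accurate. By (5), $D'_\mu(c,g)\le2\kappa\tau_{i-1}\theta_j<1$. It follows that $q_\mu(c)>0$, $z>0$ and $\tan\varphi\le2D'_\mu(c,g)$. Thus $f\le4m\kappa\tau_{i-1}\theta_jz<\xi z$, and the move is accepted.

Conversely, an accepted move has $z>0$ and $D'_\mu(c,g)\le\tan\varphi<2\xi$. If $\mu$ is good and has difficulty $i$, then (6) and $j<i$ give

$$D_\mu(c,g)\le4\kappa^3\tau_{i-1}\theta_j+15\kappa^2\theta_i\le\tau_i\theta_j.\qquad\square$$

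We now combine the two operations.

**Theorem 3.5** *There is a linear scheme of length $O(m\log^{10}m)$ that finds a minimizer of every $c\in\mathbb R^m$. It can be constructed from $F$ in time $2^{O(m\log^{10}m)}$.*

**Proof:** First let $c$ be generic. We define a recursive procedure for a task $(i,\nu,B)$, with $c$ held in a sketch for that task. It returns a legal path from $\nu$ whose moves have order at most $i$ and start at states of the task.

If $i=0$, apply selection at $\nu$. Return the selected move, or the empty path if selection fails.

If $i\ge1$, begin with the empty path, and let $\mu$ always denote its current last state. Perform the following round with $B'=B-2^{i-1}$, perform it again with $B'=B$, and return the path.

1. If $\mu$ is open for $B'$, pass to a sketch for $(i-1,\mu,B')$ given by Lemma 3.3(a), and call the procedure for that task. Check the resulting path using the sketch for $(i,\nu,B)$. Append its longest initial segment of accepted moves.
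2. If $\mu$ is still open for $B'$, apply selection at $\mu$ using the sketch for $(i,\nu,B)$. Append the selected move. If selection fails, return the current path at once.

A legal move of order $i$ raises the potential by at least $2^{i-1}$. Thus, unless selection fails, each round ends at a state that is not open for $B'$. In particular, the triples used in step 1 are tasks. All of this holds whatever the outcomes of the tests.

We claim that the returned path has two properties.

**(A)** Each of its moves that starts at a good state of difficulty at most $i$ is $i$-accurate.

**(B)** If its last state is good and open for $B$, that state has difficulty greater than $i$.

For $i=0$, these follow from Lemmas 3.4(a) and 3.2(a). Let $i\ge1$, and assume them for $i-1$. Consider a move that is returned by a recursive call and starts at a good state. If the difficulty of that state is less than $i$, the move is $(i-1)$-accurate, so it is both accepted and $i$-accurate. If the difficulty is $i$ and the move is accepted, it is $i$-accurate by Lemma 3.4(b). This proves (A) for the moves appended in step 1.

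Suppose that selection is applied in step 2 at a good state $\mu$. Either a move at $\mu$ was rejected, or $\mu$ is the last state of the recursive path. In the first case the preceding paragraph shows that its difficulty is at least $i$. In the second case, (B) for $i-1$ shows the same. If the difficulty equals $i$, selection succeeds and gives an $i$-accurate move. This completes the proof of (A). It also proves (B), since the procedure ends at a state open for $B$ only when selection fails there.

Apply the procedure to $(J,\nu_0,2^J)$ with the sketch $p_{\nu_0}$. The initial state is good, and no difficulty exceeds $J$. By (A) and Lemma 3.2(c), every state on the returned path is good. All potentials are less than $2^J$, so by (B) the last state is terminal. Its set $C$ is therefore $\{x_{h^*}\}=\{x_c\}$.

The length $T_i$ needed for a task with first entry $i$ satisfies $T_i\le2T_{i-1}+O(2^i\log^5m)$, where $T_{-1}=0$. Hence the whole length is $O(J2^J\log^5m)=O(m\log^{10}m)$.

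To handle arbitrary $c$, put $v_0=(1,2,4,\dots,2^{m-1})$. Each test examines $\ell(c)$ for a linear form $\ell$ determined by its node. If $\ell(c)=0$, continue according to the sign of $\ell(v_0)$. The scheme then gives the answer for $c+\delta v_0$ for all sufficiently small $\delta>0$. This vector is generic, and its minimizer is a minimizer of $c$.

Finally, the tree has $2^{O(m\log^{10}m)}$ nodes. The data at a node are obtained from the preceding outcomes by listing legal paths, updating lists, applying Lemma 2.3 and performing rational linear algebra. The required comparisons of distances and potentials reduce to rational inequalities. The prototypes and list vectors have $m^{O(1)}$ bits. Each of the $O(\log m)$ levels of recursion, including those in Lemma 3.1, increases the bit length by a factor of at most $m^{O(1)}$. Thus each node can be constructed in time $2^{O(m\log^5m)}$. □

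## 4 Lower Bounds on Neighborhood Size

For a single cost vector, a matrix node of size $k$ may take about $k^2$ operations. For many cost vectors we can do much better. Lotti and Romani [13] proved that the exponents of rectangular matrix multiplication satisfy $\omega(1,1,\beta)-\beta\to1$ as $\beta\to\infty$; see also [9]. We use their result in the following form.

**Lemma 4.1** *For every $\varepsilon>0$ there are a positive integer $\beta$ and a recursive bilinear algorithm with rational coefficients that multiplies a $k\times k$ matrix by a $k\times k^\beta$ matrix in time $O(k^{\beta+1+\varepsilon})$.*

In the rest of the paper, implied constants may depend on $\varepsilon$.

**Theorem 4.2** *For every $\varepsilon>0$ there is a deterministic real RAM algorithm that, given a nonempty set $F\subseteq\{0,1\}^m$ as a list and $K$ vectors in $\mathbb R^m$, finds a minimizer of each vector in total time $O(Km^{1+\varepsilon}+2^{m^{1+\varepsilon}})$.*

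**Proof:** We may assume that $|F|\ge2$ and $\varepsilon\le1$. Construct the scheme of Theorem 3.5, and let $T=O(m\log^{10}m)$ be its length. Give each of the $K$ instances its own memory. Process the nodes from the root downwards, keeping at each node a list of the instances that reach it.

A test node takes constant time per instance. Suppose that $K'$ instances reach a matrix node of size $k$. All of them need the same matrix. Divide them into groups of $k^\beta$, padding the last group with zeros, and apply Lemma 4.1 with $\varepsilon/2$. This takes time $O((K'+k^\beta)k^{1+\varepsilon/2})$.

The sizes of the nodes visited by one instance sum to at most $T$, and there are $O(3^T)$ nodes. The total time, apart from constructing the scheme, is therefore

$$O\big(KT^{1+\varepsilon/2}+3^TT^{\beta+2}\big).$$

Both this and the construction time are within the stated bound. □

**Theorem 4.3** *For every $0<\varepsilon<1$ there is a $d_0$ such that, whenever $d_0\le d\le\sqrt{\log n}$, there is an ATSP neighborhood on $n$ vertices of size at least $d^{(1-\varepsilon)n}$ that can be searched deterministically in time $dn$ on a real RAM. This time includes all preprocessing.*

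**Proof:** Put $b=\lceil8d^{1-\varepsilon}\rceil$ and $K=\lfloor n/b\rfloor$. If $d_0$ is large, then $b\le d$. Given a tour $x_1\ldots x_nx_1$, put $x_{n+1}=x_1$ and consider the paths

$$x_{jb+1}x_{jb+2}\ldots x_{jb+b+1},\qquad 0\le j<K.$$

The neighborhood consists of the tours obtained by permuting the $b-1$ inner vertices of each path independently and arbitrarily. These tours are distinct. Since $(b-1)!\ge(b/e)^b/b\ge(b/4)^b$ and $b\le\sqrt{\log n}$, their number is

$$((b-1)!)^K\ge(b/4)^{n-b}\ge(b/8)^n\ge d^{(1-\varepsilon)n}.$$

The rearrangements of one path use $m=b(b-1)$ arcs in all. Label these arcs by the positions of their ends in the original path. The incidence vectors of the rearrangements then form the same set $F\subseteq\{0,1\}^m$ for every path. Searching the neighborhood amounts to minimizing $K$ linear functions over $F$.

By Theorem 4.2, applied with $\varepsilon/2$, this takes time

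$$O\big(nb^{1+\varepsilon}+2^{b^{2+\varepsilon}}\big).$$

The same bound covers listing $F$, reading the costs and writing the tour. We have $b^{1+\varepsilon}=O(d^{1-\varepsilon^2})$ and $b^{2+\varepsilon}=O(d^{2-\varepsilon})$. If $d_0$ is large enough, then $b^{2+\varepsilon}\le d^2\le\log n$. The time is then $O(nd^{1-\varepsilon^2})$, which is at most $dn$ for large $d_0$. □

Together with (1), this determines the exponent in the linear time range.

**Corollary 4.4** *For $r\ge3$, let $d(r)$ be the infimum of the numbers $d$ such that some real RAM algorithm searches an ATSP neighborhood of size at least $r^n$ in time $dn$ for all sufficiently large $n$. Then*

$$r\le d(r)\le r^{1+o(1)}\qquad(r\to\infty).$$

*In particular, (1) cannot be replaced by $(At/n)^{\gamma n}$ for any constants $A>0$ and $\gamma<1$.*

**Proof:** If $d<r$, then (1) bounds the size by $\max\{d,e\}^n<r^n$. For the upper bound, apply Theorem 4.3 with $d=r^{1/(1-\varepsilon)}$ and arbitrarily small $\varepsilon$. The last assertion follows from this upper bound by taking $r$ large. □

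For fixed $d$, Theorem 4.3 does not rely on unlimited precision. The scheme is then a fixed finite object. Every number computed from the costs is a linear combination of boundedly many of them, with coefficients from a finite set of rationals depending only on $d$ and $\varepsilon$. Suppose that the costs are integers that fit in words of at least $\log n$ bits. After multiplication by a common denominator, all these numbers are integers, and they fit in two words once $n$ is large. So, for every sufficiently large fixed $d$ and all sufficiently large $n$, the theorem also holds on a word RAM with multiplication and division.
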